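# Lower Bounds for the Exact Construction of Optimal Circulant Preconditioners for Fast Multipole Matrices on Long Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the cost of forming the optimal circulant preconditioner $c(A)$ of a compressed $n$-by-$n$ boundary integral matrix $A$. Chan, Ng and Sun showed that $O(n\log n)$ operations suffice for matrices from the fast dense matrix method. We ask how far this extends to fast multipole matrices of fixed order for the logarithmic kernel.

We consider curves of bounded diameter and curvature, with quasi-uniform meshes that resolve all gaps. On such curves of length $\ell$, we construct $c(A)$ in $O(n\min\{\ell,n^{1/3}\}\log^2 n)$ operations. We then give curves, depending on $n$, near which every exact algorithm needs $\Omega(n^{(\omega+1)/3})$ operations, where $\omega$ is the exponent of matrix multiplication. A second family, combined with Liu's recent bound for the tripartition tensor, requires $n^{1+0.059\beta}$ operations at length $O(n^\beta)$, for any fixed $0<\beta\le0.478$. Thus exact construction can cost $n^{1.028}$ operations although $A\mathbf x$ costs $O(n\log n)$. Independently of Liu's bound, we show that $4/3$ is the best possible exponent for methods that process low rank blocks separately.

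**AMS(MOS) subject classifications.** 65F08, 65R20, 65Y20, 68Q17.

**Key Words.** Integral equations, circulant preconditioners, fast multipole method, lower bounds, tensor rank.

## 1 Introduction

The optimal circulant preconditioner $c(B)$ of an $n$-by-$n$ matrix $B=(b_{ij})$ is the circulant matrix nearest to $B$ in the Frobenius norm, see T. Chan [6]. With indices starting from zero, its first column is

$$c_\delta=\frac1n\sum_{j-i\equiv\delta\ (\mathrm{mod}\ n)}b_{ji},\qquad \delta=0,\dots,n-1. \tag{1}$$

On a fixed smooth curve, it makes the first kind integral equation of potential theory well-conditioned, see Chan, Sun and Ng [5]. Suppose that the periodic singular part of the kernel is split off and the rectangular rule is applied to the rest. Up to a scalar factor, a circulant summand and a diagonal summand, the matrix is then

$$b_{ij}=-\log|z_i-z_j|\quad(i\ne j),\qquad b_{ii}=0, \tag{2}$$

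where $z_0,\dots,z_{n-1}\in\mathbb C$ are the nodes in their order along the curve.

Formula (1) involves all $n^2$ entries. Chan, Ng and Sun [4] avoided this cost by first replacing the matrix with an approximation $A$ made of rank $k$ blocks. Their main theorem forms $c(A)$ exactly in $O(kn\log n+k^2n)$ operations. For fixed $k$, the preconditioner therefore costs about as much as one product $A\mathbf x$.

The blocks in [4] consist of consecutive indices. When distant parts of the boundary come close together, one groups the nodes by position instead, as in the fast multipole method of Greengard and Rokhlin [9] or the mosaic-skeleton method of Tyrtyshnikov [16]. The product $A\mathbf x$ remains cheap. In this paper, we ask whether $c(A)$ does.

We answer this for fast multipole matrices on the regular meshes defined in §2. If the curves have length $O(n^\beta)$, exact construction in $n^{1+o(1)}$ operations is possible for $\beta=0$ and impossible for every $\beta>0$. The lower bound allows arbitrary constants, branching and all smooth binary operations. Its proof finds the tripartition tensor inside the second derivatives of $c(A)$ with respect to the nodes, and then applies a theorem of Liu [10], which we quote from [8]. The same argument shows that computing the uncompressed $c(B)$ exactly takes $n^{1.054}$ operations in a neighborhood of any mesh, including those on the fixed curves of [4].

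The closest earlier work concerns Hamming distances between a text and all shifts of a pattern. Abrahamson [1] computed them by treating rare and frequent symbols differently, and our upper bound uses the same idea. Indyk reduced matrix multiplication to this problem, see Chan, Jin, Vassilevska Williams and Xu [7], and Lemma 2 uses his arrangement of indices. Such a reduction gives a superlinear bound only if $\omega>2$. The tripartition tensor was studied by Pratt [13], following Björklund and Kaski [2]. We know of no earlier lower bound of the form $n^{1+\epsilon}$ for constructing the preconditioner of a fast multipole matrix.

The paper is organized as follows. In §2, we define the matrices and the model of computation. In §3, we prove the lemmas on tensors. The upper bound is given in §4. In §5, we construct the curves and prove the lower bounds for exact algorithms. Finally, §6 treats methods that work block by block.

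## 2 Fast Multipole Matrices

A dyadic square has the form $[mr,(m+1)r)\times[m'r,(m'+1)r)$, where $m,m'$ and $\log_2r$ are integers. Two squares of equal size are *neighbors* if their closures meet. They *interact* if they are not neighbors but their parents are. Each square interacts with at most 27 others.

Distinct nodes $z_i,z_j$ lie in exactly one interacting pair $Q,Q'$, and its side satisfies $r\le|z_i-z_j|\le6r$. Hence $O(\log\Phi)$ sizes occur, where $\Phi$ is twice the ratio of the largest to the smallest distance between nodes.

Fix an order $k\ge2$. Let $\zeta_0$ be the center of $Q'$ minus the center of $Q$. The *fast multipole matrix* $A_k$ has zero diagonal and entries

$$a_{ji}=-\operatorname{Re}f_{\zeta_0}(z_j-z_i),\qquad f_{\zeta_0}(\zeta)=\log|\zeta_0|-\sum_{m=1}^k\frac1m\Big(1-\frac{\zeta}{\zeta_0}\Big)^m. \tag{3}$$

Here $|1-\zeta/\zeta_0|\le2^{-1/2}$, so $|a_{ji}-b_{ji}|\le2^{-k/2}$. Expanding in $z_j$ about the center of $Q'$ writes each block as the real part of a sum of $k+1$ rank one matrices. The factors cost $O(k^2)$ operations per node of the block. Once they are formed, $A_k\mathbf x$ costs $O(kn\log\Phi)$ operations.

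We call a mesh *$K$-resolved* if

$$|z_{i+1}-z_i|\le K|z_j-z_i|\qquad\text{for all }j\ne i.$$

Its *turning* $\Theta$ is the sum of the absolute exterior angles of the closed polygon through the nodes.

A mesh is *regular* if $z_i=z(i/L)$, where $z(t)$ is a smooth simple closed curve of period $n/L$ and

$$|z|\le C,\qquad C^{-1}\le|z'|\le C,\qquad |z''|\le C,\qquad |z_i-z_j|\ge (CL)^{-1}\quad(i\ne j).$$

Here $C$ is a fixed, sufficiently large constant. For a regular mesh on a curve of length $\ell$, we have $K=O(1)$ and $\Phi=O(n)$. Each exterior angle is $O(1/L)$, so $\Theta=O(\ell)$.

For the lower bounds, an *algorithm* is a finite computation tree over the reals. A step either applies a $C^2$ function, defined on an open set, to two available values, or branches on the sign of a value. This includes arithmetic operations, logarithms and square roots. Constants and $C^2$ functions of a single node are free. In particular, the factors of all blocks of $A_k$ are free.

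An algorithm computes a quantity *near* a mesh if it returns its exact value for all node vectors in some neighborhood of that mesh. It may be designed for that neighborhood alone. Small displacements of the nodes can be produced by $C^2$-small changes of the curve. Hence an algorithm that is correct on all regular meshes is correct near each mesh that is regular with constant $C/2$.

## 3 Preliminary Lemmas

We identify bilinear maps with tensors over $\mathbb C$. The rank $R(S)$ is the least number of products of two linear forms, one in each input, whose span contains all outputs of $S$. The border rank $\underline R(S)$ is the least $m$ such that $S$ is a limit of tensors of rank at most $m$. The asymptotic rank is $\widetilde R(S)=\lim_m R(S^{\otimes m})^{1/m}$.

A *restriction* applies linear maps to the inputs and outputs, and a *degeneration* is a limit of restrictions. We write $\langle d\rangle$ for $d$ independent scalar products and $\langle m_1,m_2,m_3\rangle$ for the product of an $m_1$-by-$m_2$ and an $m_2$-by-$m_3$ matrix. We use the following facts, see [3, Chapters 14, 15 and 20] and Strassen [14, 15].

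- **(a)** We have $\widetilde R\le\underline R\le R$. Neither $\widetilde R$ nor $\underline R$ increases under degeneration.
- **(b)** Border rank is subadditive. The tensors of a given format with $\underline R\le m$ form a closed algebraic variety.
- **(c)** Asymptotic rank is submultiplicative and is unchanged by permuting the three tensor factors. Moreover, $\widetilde R(\langle d\rangle\otimes S)=d\,\widetilde R(S)$ and $\widetilde R(\langle s,s,s\rangle)=s^\omega$.
- **(d)** The tensor $\langle q,q,q\rangle$ degenerates to $\langle\lceil3q^2/4\rceil\rangle$.

The *tripartition tensor* $T_a$ is the map

$$(\xi,\eta)\longmapsto\Big(\sum_{E:\,E\cap F=\emptyset}\xi_E\,\eta_{E\cup F}\Big)_F,$$

where $E$ and $F$ range over the $a$-element subsets of $\{0,\dots,3a-1\}$. Indexing $\eta$ by complements shows that $T_a$ is symmetric in its three factors.

**Theorem 1 (Liu [10], as stated in [8])** *We have $\widetilde R(T_a)\ge2^{3a-O(\log a)}$.*

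We take this statement from Chen, Mao and Zhang [8] and use it over $\mathbb C$ without reproving it. It enters only Theorem 3(ii) and the second assertion of Theorem 4.

We begin with a local version of Strassen's standard passage from computations to ranks, cf. [3, Chapter 14]. Write $y_i=\operatorname{Im}z_i$.

**Lemma 1** *Let $U$ and $V$ be disjoint index sets. Suppose that functions $F_\delta$ are computed in at most $t$ steps on a nonempty open set of node vectors. Suppose also that, on this set, the coefficients of*

$$H(\mathbf z):(\xi,\eta)\longmapsto\Big(\sum_{i\in U,\ j\in V}\frac{\partial^2F_\delta}{\partial y_i\,\partial y_j}\,\xi_i\eta_j\Big)_\delta$$

*are rational functions of the real coordinates of the nodes. Then $\underline R(H(\mathbf z))\le2t$ wherever these rational functions are defined.*

**Proof:** A continuous function on a nonempty open set has constant sign, possibly zero, on a nonempty open subset. We may therefore shrink the set until the algorithm follows a single path.

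Fix a point of this set, and put $D=\sum_{i\in U}\xi_i\,\partial/\partial y_i$ and $D'=\sum_{j\in V}\eta_j\,\partial/\partial y_j$. The operator $DD'$ annihilates all free values. For a step $g=\varphi(g_1,g_2)$, the chain rule gives

$$DD'g=\sum_{m=1}^2\varphi_m\,DD'g_m+\sum_{m=1}^2(Dg_m)\,(\varphi_{m1}D'g_1+\varphi_{m2}D'g_2).$$

Thus each step introduces at most two new products of a linear form in $\xi$ and a linear form in $\eta$. Hence $R(H(\mathbf z))\le2t$ on an open set. The equations of the variety in (b) vanish at $H(\mathbf z)$ on this set, and therefore identically in $\mathbf z$. □

Next we introduce the tensors that our curves will contain. Let $s,q,d$ be positive integers, and let $\sigma_\mu,\tau_\nu\in\{0,\dots,q-1\}$ for $0\le\mu,\nu<s$. Let $S$ map $(\xi,\eta)$ to the coefficients of the Laurent polynomial

$$\sum_{x=0}^{q-1}\ \sum_{\mu,\nu=0}^{s-1}\ \sum_{u,v=0}^{d-1}\xi_{\mu xu}\,\eta_{\nu xv}\,X^{\nu-\mu}\,Y^{\tau_\nu-\sigma_\mu}\,Z^{v-u}. \tag{4}$$

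The values of $\sum_u\xi_{\mu xu}Z^{-u}$ and $\sum_v\eta_{\nu xv}Z^v$ at $d$ distinct nonzero points can be prescribed freely. Therefore $S$ restricts to $\langle d\rangle\otimes S_1$, where $S_1$ is the same tensor with $d=1$.

**Lemma 2** *If $q=s$, $\sigma_\mu=0$ and $\tau_\nu=\nu$, then $\underline R(S)\ge ds^\omega$.*

**Proof:** The exponents $\nu-\mu$ and $\nu$ determine $(\mu,\nu)$. Hence $S_1=\langle s,s,s\rangle$, and (a) and (c) apply. □

The inputs of $T_a$ occupy only about $(27/4)^a$ of the $8^a$ positions of a convolution. The next lemma uses the free positions to add up many instances of $T_a$ at once.

**Lemma 3** *For all large $a$, there are powers of two $s=(27/4)^{a+o(a)}$ and $q=2\cdot8^a/s$ such that, for every $d$, some choice of $\sigma,\tau$ gives*

$$\underline R(S)\ge2^{-o(a)}\,d\,q^{2/3}\,\widetilde R(T_a).$$

*The terms $o(a)$ do not depend on $d$.*

**Proof:** Let $N=\binom{3a}{a}$, and let $s$ be the power of two in $[a^3N,2a^3N)$. Put

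$$W=\langle d\rangle\otimes\langle1,q,1\rangle\otimes T_a.$$

The product of the three cyclic permutations of $W$ is $\langle d^3\rangle\otimes\langle q,q,q\rangle\otimes T_a^{\otimes3}$. By (a), (c) and (d),

$$\underline R(W)^3\ge\widetilde R(W)^3\ge\tfrac34\,d^3q^2\,\widetilde R(T_a)^3. \tag{5}$$

We will split $W$ into $2^{o(a)}$ pieces, each a restriction of a tensor (4).

For a set $E$, let $[E]=\sum_{m\in E}2^m$. A *rectangle* $\mathcal E\times\mathcal G$ is the product of a family of $a$-sets and a family of $2a$-sets. Call it *good* if, for some prime $p\in[s/2,s]$, the map $E\mapsto[E]\bmod p$ is injective on each family.

There are $\Omega(s/\log s)=\Omega(a^2N)$ such primes. A nonzero difference $[E]-[E']$ has absolute value less than $8^a<s^2/4$, so at most one of them divides it. Thus a given set shares its residue with another member of its family for only an $O(a^{-2})$ fraction of the primes. By averaging, every nonempty rectangle has a prime for which at most a fraction $1/a$ of each family is involved in such collisions.

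Removing these sets partitions the rectangle into a good rectangle and two rectangles, each with at most $1/a$ times as many elements as the original. Start with the full rectangle, which has fewer than $2^{6a}$ elements, and repeat. We obtain a partition into at most $2^{1+6a/\log_2a}=2^{o(a)}$ good rectangles. This writes $W$ as a sum of as many pieces. By (b), one piece has border rank at least $2^{-o(a)}\underline R(W)$.

For its rectangle and prime, write

$$[E]=\mu+p\sigma_\mu\quad(E\in\mathcal E),\qquad [G]=\nu+p\tau_\nu\quad(G\in\mathcal G),$$

with $0\le\mu,\nu<p$. By injectivity, this defines $\sigma_\mu$ and $\tau_\nu$ consistently, and they are less than $8^a/p\le q$. For unused $\mu,\nu$, set both the offsets and the inputs to zero.

In $S_1$, substitute $Y=X^p$ and retain the coefficients of $X^{[F]}$ with $|F|=a$. The surviving terms satisfy $[E]+[F]=[G]$. Each carry in a binary addition lowers the digit sum, whereas $|E|+|F|=|G|$. Hence this equation holds exactly when $G$ is the disjoint union of $E$ and $F$. The sum over $x$ supplies the factor $\langle1,q,1\rangle$. Thus $S$ restricts to the chosen piece of $W$, and (5) completes the proof. □

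## 4 Construction of the Preconditioner on General Curves

In this section, we extend the construction of [4] to $A_k$. The diagonal sums of a rank one matrix form a convolution. If its rows and columns are index intervals $I$ and $J$, fast Fourier transforms give these sums in $O((|I|+|J|)\log n)$ operations, cf. [4, Lemma 2]. We therefore count the intervals needed to cover the nodes of a square.

For a square $Q$ of side $r$, let $3Q$ be the concentric closed square of side $3r$, and let $N_Q$ be the number of nodes in $3Q$. A *run* is a maximal interval in $\{0,\dots,n-1\}$ whose nodes lie in $3Q$, with at least one of them in $Q$. The area argument below is familiar from geometric separator theorems [11].

**Lemma 4** *On a $K$-resolved mesh of turning $\Theta$, the number of runs is $O(\min\{\Theta,K\sqrt{N_Q},N_Q\})$.*

**Proof:** The bound $N_Q$ is clear. Let $m$ be the number of runs. Each run, except possibly the last, gives an *exit path* along the polygon, from a node in $Q$ to the next node outside $3Q$. These paths share no edges and have length at least $r$.

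Put $h_i=\min\{|z_{i+1}-z_i|,r\}$. Summing over the nodes in $3Q$, we get $\sum h_i\ge(m-1)r$. The open discs of radii $h_i/(2K)$ about these nodes are disjoint and lie in a square of side $4r$. Hence $\sum h_i^2\le64K^2r^2/\pi$. The Cauchy–Schwarz inequality gives $m\le1+5K\sqrt{N_Q}$.

Next cut the polygon greedily into pieces whose edges make an angle of at most $\pi/3$ with the first edge of the piece. There are at most $1+3\Theta/\pi$ pieces. Along a piece, the projection onto its first edge direction increases by at least half the distance traveled. The starting points of successive exit paths in a piece thus advance by at least $r/2$ in that direction. They all lie in $Q$, so there are at most three of them. Since $\Theta\ge2\pi$, we get $m=O(\Theta)$. □

**Theorem 2** *On a $K$-resolved mesh, given the partition and the factors of $A_k$, the matrix $c(A_k)$ can be formed in*

$$O\big(kn\min\{\Theta,\ K^{2/3}n^{1/3},\ n^{1/2}\}\log n\log\Phi\big)$$

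*arithmetic operations. On a regular mesh of a curve of length $\ell$, this is $O(kn\min\{\ell,n^{1/3}\}\log^2n)$.*

**Proof:** Consider one rank one term of the block of $Q,Q'$. Put $M=N_Q+N_{Q'}$, and let $m$ be the total number of runs of the two squares. Pad the factors with zeros on the runs. Taking one convolution for each pair of runs costs $O(mM\log n)$ operations. Alternatively, one convolution over the whole index range costs $O(n\log n)$.

The cheaper choice costs $O(M\min\{m,n/M\}\log n)$. By Lemma 4,

$$\min\{m,n/M\}=O\big(\min\{\Theta,K^{2/3}n^{1/3},n^{1/2}\}\big).$$

Each node lies in at most 16 of the squares $3Q$ of a given size. Hence the numbers $M$ add up to $O(n)$ for each size. We sum over the $k+1$ terms and the $O(\log\Phi)$ sizes, take real parts and use (1). □

## 5 Lower Bounds for Boundary Integral Equations

In this section, we realize the tensors (4) on regular meshes. Let $\Lambda\ge4$ and $\kappa\ge16$ be sufficiently large fixed powers of two. Given the data in (4), with $q$ a power of two, set

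$$w=\Lambda d,\qquad L=\kappa qw,\qquad r=d/L,\qquad g=r/s.$$

Then $r$ is a dyadic side length. For $0\le x<q$, define

$$\begin{aligned}U_x&=\{\mu L+(\sigma_\mu+x)w+u:\ 0\le\mu<s,\ 0\le u<d\},\\ V_x&=\{(s+\nu)L+(\tau_\nu+x)w+v:\ 0\le\nu<s,\ 0\le v<d\}.\end{aligned} \tag{6}$$

These sets are disjoint. Let $U=\bigcup U_x$ and $V=\bigcup V_x$. For $i\in U$ and $j\in V$, we have $0<j-i<2sL$. If $i\in U_x$ and $j\in V_x$, then

$$j-i=(s+\nu-\mu)L+(\tau_\nu-\sigma_\mu)w+(v-u). \tag{7}$$

Since $d\le w/4$ and $qw\le L/16$, this difference determines the three exponents in (4). Thus $S$ is precisely the map

$$(\xi,\eta)\longmapsto\Big(\sum_x\ \sum_{\substack{i\in U_x,\ j\in V_x\\ j-i=\delta}}\xi_i\eta_j\Big)_\delta. \tag{8}$$

Let $Q_x=[x\Lambda r,x\Lambda r+r)\times[0,r)$, and write $\mathrm i=\sqrt{-1}$.

**Lemma 5** *Let $d\ge s$ and $e\in\{2,3\}$. There is a regular mesh with $n=(4s+8)L$ nodes, on a curve of length $O(s)$, such that*

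$$z_i\in Q_x\quad(i\in U_x),\qquad z_j\in Q_x+\mathrm i er\quad(j\in V_x).$$

*The constants in the definition of regularity are absolute.*

**Proof:** The curve is a double spiral. Fix a smooth simple closed curve $\gamma$ of period 1, with $\gamma'\ne0$ and $\gamma(\theta)=\theta$ on $[0,1/4]$. For some $\rho_0>0$, the map

$$\Psi(\theta,\rho)=\gamma(\theta)+\mathrm i\rho\gamma'(\theta)$$

is a smooth bi-Lipschitz embedding of $(\mathbb R/\mathbb Z)\times[-2\rho_0,2\rho_0]$. Fix a smooth function $\chi$ that vanishes for $t\le1/4$, increases strictly on $[1/4,1]$ and equals 1 for $t\ge1$. We take $\kappa\ge\max\{2\|\chi'\|_\infty,1/\rho_0\}$, so that $4r\le\rho_0$.

The *staircase* through values $p_{-2},\dots,p_{2s+1}$ is the smooth function on $[-2,2s+1]$ that equals $p_m+(p_{m+1}-p_m)\chi(t-m)$ on $[m,m+1]$. Let $\rho(t)$ and $\lambda(t)$ be the staircases through the following values.

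| $m$ | $-2$ | $-1$ | $\mu$ | $s+\nu$ | $2s$ | $2s+1$ |
|---|---|---|---|---|---|---|
| $\rho(m)$ | $-2\rho_0$ | $-\rho_0$ | $\mu g$ | $er+\nu g$ | $\rho_0$ | $2\rho_0$ |
| $\lambda(m)$ | $0$ | $0$ | $\sigma_\mu w/L$ | $\tau_\nu w/L$ | $0$ | $0$ |

Each step of $\rho$ is at least $g$. Also $0\le\lambda\le1/16$ and $|\lambda'|\le1/2$. Define two spirals by

$$\Gamma_0(t)=\Psi(t-\lambda(t),\rho(t)),\qquad \Gamma_1(t)=\Psi(t-\lambda(t)+\tfrac12,\rho(t)).$$

Their first and last turns do not depend on the data. Join their initial points by a fixed simple arc, and their final points by another. Apart from their endpoints, we take these arcs in the two components of the complement of the closed annulus. We give them parameter length 1, nonzero speed and smooth joins.

Traversing $\Gamma_0$ forward and $\Gamma_1$ backward gives a closed curve $z(t)$ of period $4s+8$, with $z=\Gamma_0$ on $[-2,2s+1]$. Its speed is bounded below, and each derivative is bounded above, independently of the data. We claim that

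$$|z(t)-z(t')|\ge c_0\min\{|t-t'|,g\} \tag{9}$$

for an absolute constant $c_0>0$, where $|t-t'|$ is the cyclic distance.

First let both points lie on the spirals. Suppose that their parameters in $[-2,2s+1]$ differ by at least $3/8$. The interval between them then contains a subinterval of length $1/16$ in some $[m+1/4,m+1]$. Their $\rho$-coordinates therefore differ by $\Omega(g)$.

If the parameters differ by less than $3/8$, the values of $t-\lambda(t)$ differ by at most $7/16$ and by at least half the parameter difference. On the same spiral, this gives (9). On different spirals, the $\theta$-coordinates are at least $1/16$ apart, which also gives (9).

Now let one point lie on a joining arc. The joining arcs and the first and last turns form two fixed disjoint embedded arcs, on which (9) holds. The rest of the curve lies in $|\rho|\le\rho_0$, at a fixed positive distance from the joining arcs. This proves (9).

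Thus the curve is simple. Since $g=d/(sL)\ge1/L$, the mesh $z_i=z(i/L)$ is regular. Finally, the indices in (6) correspond to parameters in intervals $[m,m+1/8]$, where both staircases are constant. The nodes are therefore

$$x\Lambda r+u/L+\mathrm i\mu g\qquad\text{and}\qquad x\Lambda r+v/L+\mathrm i(er+\nu g),$$

and they lie in the required squares. □

We call these two meshes the *coils* of $S$. Their size $n$ is of order $sqd$. The normalization $\operatorname{diam}<1$ of [4] can be obtained by scaling by a power of two, which only adds a constant to the off-diagonal entries.

The second derivatives of $c(A_k)$ contain the terms of (8), but terms from $U_x\times V_{x'}$ with $x\ne x'$ fall on the same diagonals. We remove them by comparing the two coils.

**Lemma 6** *For every $k\ge2$, at least one of the two coils of $S$ has the property that every algorithm computing $c(A_k)$ near it takes at least $\underline R(S)/4$ steps.*

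**Proof:** Suppose that $t_e$ steps suffice near the coil with parameter $e$. Move every node slightly upward and to the right. This gives an open set of node vectors that all have the partition of that coil. On this set, the entries (3) are polynomials in the coordinates.

Apply Lemma 1 to the functions $nc_\delta$ with $0<\delta<n/2$. Since $0<j-i<n/2$ on $U\times V$, the resulting tensor is

$$H^e(\mathbf z):(\xi,\eta)\longmapsto\Big(-\sum_{\substack{i\in U,\ j\in V\\ j-i=\delta}}\operatorname{Re}f''_{\zeta^e_{ij}}(z_j-z_i)\,\xi_i\eta_j\Big)_\delta.$$

Here $\zeta^e_{ij}$ is the fixed difference of centers that the coil assigns to $(i,j)$. Lemma 1 gives $\underline R(H^e(\mathbf z))\le2t_e$ for every $\mathbf z\in\mathbb C^n$.

The squares $Q_{x'}+2\mathrm ir$ and $Q_{x'}+3\mathrm ir$ have the same parent. If $x\ne x'$, this parent is not a neighbor of the parent of $Q_x$. Hence $\zeta^2_{ij}=\zeta^3_{ij}$ on $U_x\times V_{x'}$. If $x=x'$, then $Q_x$ interacts with $Q_x+\mathrm ier$, so $\zeta^e_{ij}=\mathrm ier$.

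Consequently $H^2(\mathbf z)-H^3(\mathbf z)$ contains only the terms of (8), with coefficients $\operatorname{Re}P(z_j-z_i)$, where

$$P=f''_{3\mathrm ir}-f''_{2\mathrm ir}.$$

The polynomial $P$ has degree $k-2$ and leading coefficient $(k-1)(-\mathrm ir)^{-k}(2^{-k}-3^{-k})$. It is a nonzero real constant for $k=2$ and is nonconstant for $k>2$. Thus $\operatorname{Re}P(\zeta_*)\ne0$ for some $\zeta_*$.

Put $z_i=0$ on $U$ and $z_j=\zeta_*$ on $V$. Then $H^2-H^3$ is a nonzero multiple of $S$. By (b), $\underline R(S)\le2t_2+2t_3$. □

Lemmas 2, 3, 5 and 6 now give the main theorem.

**Theorem 3** *Let $k\ge2$.*

*(i) For infinitely many $n$, there is a regular mesh on a curve of length $O(n^{1/3})$ near which every algorithm computing $c(A_k)$ exactly takes $\Omega(n^{(\omega+1)/3})$ steps.*

*(ii) Fix $0<\beta\le0.478$. As a consequence of Theorem 1, for infinitely many $n$ there is a regular mesh on a curve of length $O(n^\beta)$ near which every algorithm computing $c(A_k)$ exactly takes at least $n^{1+0.059\beta}$ steps. For $\beta=0.478$, this exceeds $n^{1.028}$.*

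**Proof:** For (i), take $q=d=s$, a power of two, in Lemma 2. Then $n$ is of order $s^3$, and Lemma 6 gives at least $s^{\omega+1}/4$ steps.

For (ii), take $s,q$ from Lemma 3 and $d=\lceil s^{1/\beta}/8^a\rceil$. Since

$$\beta<\frac{\log(27/4)}{\log54}=0.4787\ldots,$$

we have $d\ge s$ for large $a$. The size $n$ is of order $8^ad$, and hence of order $s^{1/\beta}$. The length is therefore $O(n^\beta)$. By Theorem 1 and Lemmas 3 and 6, the number of steps is at least

$$2^{-o(a)}\,8^ad\,q^{2/3}=n\,s^{\alpha-o(1)},\qquad \alpha=\frac{2\log(32/27)}{3\log(27/4)}=0.0593\ldots.$$

This is at least $n^{1+0.059\beta}$ for large $a$. □

We remark that $\omega\le9/4$ by [12], so the exponent in (i) is at most $13/12$. Part (ii) needs no information about $\omega$.

Long curves are needed in Theorem 3, by Theorem 2. Without compression, the lower bound holds on every curve.

**Theorem 4** *Near any mesh of $n$ distinct nodes, every algorithm computing $c(B)$ exactly, with $B$ as in (2), takes $\Omega(n^{\omega/2})$ steps. As a consequence of Theorem 1, it takes at least $n^{1.054}$ steps for all large $n$.*

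**Proof:** Use the index sets (6) with $d=1$ and $4sL\le n$. If $t$ steps suffice, Lemma 1 shows that

$$(\xi,\eta)\longmapsto\Big(\sum_{\substack{i\in U,\ j\in V\\ j-i=\delta}}\operatorname{Re}\big[(z_j-z_i)^{-2}\big]\,\xi_i\eta_j\Big)_\delta$$

has border rank at most $2t$ wherever it is defined. Put $z_i=x$ on $U_x$ and $z_j=x+\mathrm i\epsilon$ on $V_x$. Multiply by $-\epsilon^2$ and let $\epsilon\to0$. The limit is (8), so $\underline R(S)\le2t$.

In Lemma 2, we can take $s$ of order $n^{1/2}$, which gives the first assertion. In Lemma 3, we can take $8^a$ of order $n$. Theorem 1 then gives the exponent $1+\frac23\log_8(32/27)-o(1)=1.0544\ldots-o(1)$. □

## 6 Blockwise Constructions

In this section, we show that no other choice of blocks or low rank approximations improves the exponent in Theorem 2, as long as the blocks are processed separately.

Partition the positions of a real matrix $A$ into blocks $I\times J$, where $I$ and $J$ are arbitrary index sets. Let $|J-I|$ be the number of cyclic diagonals that the block meets. Define the *work* of the partition to be

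$$\sum_{I\times J}\operatorname{rank}(A_{I\times J})\,|J-I|.$$

This counts the numbers produced by splitting each block into rank one terms and forming the sums of every term on the diagonals of that block.

For $k=\lceil2\log_2n\rceil$, we have $\|A_k-B\|_2\le1$. The proof of Theorem 2 shows that the fast multipole partition then has work $O(n^{4/3}\log^2n)$ on every regular mesh.

**Theorem 5** *On the coils used in Theorem 3(i), every partition of every real matrix $A$ with $\|A-B\|_2\le1$ has work $\Omega(n^{4/3})$.*

**Proof:** We first show that a block meeting $m\ge1$ of the sets $U_x\times V_x$ has rank at least $m/2$. Choose one position $(i_x,j_x)$ of the block in each of them. Since $b_{i_xj_x}\ge-\log(5r)>1$, the block is nonzero. It remains to show that its rank is at least $m-1$.

Write $z_{i_x}=\Lambda r(x+\alpha_x)$ and $z_{j_x}=\Lambda r(x+\beta_x)$. Then $|\alpha_x|$, $|\beta_x|$ and $|\alpha_x-\beta_x|$ are at most $5/\Lambda$. Up to a constant added to all entries, the submatrix $(b_{i_xj_{x'}})$ is a matrix $G$ with $G_{xx}\ge\log(\Lambda/5)$ and

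$$G_{xx'}=-\log|x-x'|-\frac{\operatorname{Re}(\alpha_x-\beta_{x'})}{x-x'}+O\Big(\frac1{\Lambda^2(x-x')^2}\Big),\qquad x\ne x'.$$

Consider the matrix with diagonal entries $\log2$ and off-diagonal entries $-\log|x-x'|$. It is the logarithmic energy matrix of the uniform probability measures on the circles of radius $1/2$ about the integers $x$. It is therefore positive semidefinite on vectors with zero sum.

The second term above defines a matrix of norm at most $10\pi/\Lambda$, by Hilbert's inequality. The remainder has norm $O(\Lambda^{-2})$, by its row and column sums. Hence, for real vectors $\xi$ with zero sum and our large fixed $\Lambda$,

$$\xi^TG\xi\ge\big(\log(\Lambda/10)-O(1/\Lambda)\big)\|\xi\|_2^2\ge2\|\xi\|_2^2.$$

The added constant does not affect such vectors. Since $\|A-B\|_2\le1$, the corresponding submatrix of $A$ has a positive quadratic form on a space of dimension $m-1$. Its rank is thus at least $m-1$.

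The sets $U_x\times V_x$ contain $s^3d^2$ positions in all. By (7), with $\sigma_\mu=0$ and $\tau_\nu=\nu$, a diagonal contains at most $d$ positions of any one of them. A block therefore contains at most

$$md\,|J-I|\le2d\operatorname{rank}(A_{I\times J})\,|J-I|$$

of these positions. Summing over the blocks, the work is at least $s^3d/2$. Since $d=s$ and $n$ is of order $s^3$, the theorem follows. □

For unrestricted exact algorithms on regular meshes, we have not determined the exponent: Theorems 2 and 3 place it between $1.028$ and $4/3$. Theorem 5 does not cover methods that process many blocks jointly, such as the recent algorithm for sums of sparse convolutions in [17]. Finally, Theorems 3 and 4 concern exact construction, as does the theorem of [4]. They do not exclude a cheaper circulant that only approximates the optimal one.
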